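# Two Strings Suffice: String-Bond States, Hilbert Curves, and the Laughlin State

Claude

*Autonomous unpublished manuscript*

**Abstract.** String-Bond States are products of Matrix Product States laid along strings of lattice sites. They contain Restricted Boltzmann Machines, and through them the lattice Laughlin state, but these representations send of order $N$ strings through each of the $N$ spins. We ask how many strings this chiral state needs, and show that at quasi-polynomial bond dimension the answer is two. Two Matrix Product States, one along a Hilbert curve and one along a translate of it, reproduce every amplitude to small relative error with bond dimension $\exp[O(\log^4N)]$. A single string needs bond dimension $\exp[\Omega(\sqrt N)]$ to reach any fixed overlap, in whichever order it visits the spins. Three strings achieve $\exp[O(\log^3N)]$, and we prove that no fixed number of strings does better at the same relative accuracy. The upper bounds still hold when the state is multiplied by an Entangled Plaquette State. In three dimensions three strings play the same role, while two fail even for a short-range Restricted Boltzmann Machine.

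## I. Introduction

Many successful variational wave functions are products of simple factors. Each factor can be evaluated exactly, which is what Monte Carlo methods require, while the product can be far more entangled than any one factor. Restricted Boltzmann Machines (RBM) [1] have one factor per hidden unit. String-Bond States (SBS) [2] have one Matrix Product State (MPS) per string of sites.

Glasser, Pancotti, August, Rodriguez and Cirac [3] showed that an RBM is an SBS with diagonal $2\times2$ matrices. This led them to non-local SBS, whose strings cover the whole lattice and carry non-commuting matrices. Their main application was the lattice Laughlin state [4,5], which they wrote exactly with $N(N-1)/2$ hidden units (see also Refs. [6,7]). For a related chiral spin liquid they found that straight strings stop improving as the bond dimension grows, whereas adding non-local strings keeps lowering the energy.

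Pei and Clark [8] later reduced the number of hidden units to $N-1$, using diverging weights. Strings along rows and columns suffice if their matrices may depend on all the spins [9], which takes the Ansatz outside the class of SBS. At the other extreme, a single MPS describes Laughlin states on a cylinder with a bond dimension exponential in the circumference [10]. Efficient approximations of chiral states by Projected Entangled Pair States have also been constructed [11], but such networks are in general hard to contract [12]. In all string representations of the Laughlin state known to us, the number of virtual qubits passing through a site grows as a power of $N$.

In this work we ask whether a *bounded* number of strings can do better. We show that two fixed strings carrying $O(\log^4N)$ qubits suffice, and that one string must carry $\Omega(\sqrt N)$. For every fixed number of strings from three on, we prove that $\Theta(\log^3N)$ qubits are necessary and sufficient to reproduce all amplitudes. Our strings are nearest-neighbor paths in the plane, so long jumps are not needed either.

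Several of our tools come from other fields. We use the fast multipole expansion [13] and the shifted dyadic grids behind locality-sensitive orderings [14]. Hilbert curves have been used before for a single MPS [15]. Our geometric step has a close analogue in tree covers, where two trees suffice for the plane [16] and exactly $d$ are needed in $\mathbb R^d$ [17]. Those results control distances in trees, whereas we must control the information crossing each bond of a string. Our lower bounds use sets that are separated in several orders at once, an idea from the theory of branching programs [18]. The three-dimensional bound is a relative of a treewidth theorem for grids [19].

Section II defines the states and the notions of accuracy. Section III gives the construction and Section IV the lower bounds. The two longer proofs are in the Appendices.

## II. String-Bond States and the Laughlin wave function

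### A. String-Bond States

We consider spins $s_z=\pm1$ on an $L\times L$ lattice with $L=2^n$ and $N=L^2$, and label sites by their complex coordinates $z$. An SBS with $M$ strings and bond dimension $D$ is

$$
\phi(\mathbf s)=\prod_{t=0}^{M-1}\operatorname{Tr}\Big(\prod_{z\in\text{string }t}A^{s_z}_{t,z}\Big),\tag{1}
$$

with arbitrary complex $D\times D$ matrices. A string visits each site at most once. After inserting identity matrices, it is simply a linear order of all sites.

We call two disjoint sets of sites $U,V$ *separated* if every string visits all of one set before any site of the other. Fix the spins outside $U\cup V$. Each string then has the form $\operatorname{Tr}[F(\mathbf s_U)F'(\mathbf s_V)]$, a matrix of rank at most $D^2$ in the indices $\mathbf s_U,\mathbf s_V$. Rank is submultiplicative under entrywise products, so

$$
\operatorname{rank}\,\phi(\mathbf s_U,\mathbf s_V)\le D^{2M}.\tag{2}
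$$

A function of the spins has *diagonal rank* at most $\chi$ if it is a sum of $\chi$ products of single-site functions. This is one diagonal string of bond dimension $\chi$ in the sense of Ref. [3]. If $f$ depends only on $r$ integer-valued linear forms in the spins, each bounded in modulus by the integer $K$, the discrete Fourier transform modulo $2K+1$ shows that

$$
f\text{ has diagonal rank at most }(2K+1)^r.\tag{3}
$$

### B. The Laughlin state

The lattice Laughlin state at filling $1/2$ is

$$
\psi(\mathbf s)=\delta_{\mathbf s}\prod_k e^{i\pi(k-1)(s_k+1)/2}\prod_{i<j}(z_i-z_j)^{s_is_j/2},\tag{4}
$$

where $\delta_{\mathbf s}$ enforces $\sum_k s_k=0$. It is an SU(2) singlet [5].

We say that $\phi$ approximates $\psi$ with *uniform accuracy* $\varepsilon\le 1/2$ if

$$
|\phi(\mathbf s)-\psi(\mathbf s)|\le\varepsilon|\psi(\mathbf s)|\quad\text{for all }\mathbf s.\tag{5}
$$

This controls every amplitude ratio used in Monte Carlo sampling. It also implies that the *overlap* $|\langle\phi|\psi\rangle|$ of the normalized states is at least $\sqrt{1-\varepsilon^2}$. Throughout, $c$ and $C$ denote positive constants independent of $N$ and $\varepsilon$.

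## III. Two strings describe the Laughlin state

### A. Hilbert strings

The Hilbert curve visits $\{0,\dots,2L-1\}^d$ by nearest-neighbor steps and finishes each dyadic cube before leaving it. For $t=0,1,2$, *Hilbert string* $t$ visits the sites $x\in\{0,\dots,L-1\}^d$ in the order in which the curve visits $x+\lfloor tL/3\rfloor(1,\dots,1)$. The strings are thus translates of one path, which acts trivially while it is outside the sample.

**Theorem 1.** *The Laughlin state is approximated with uniform accuracy $\varepsilon$ by an SBS on two Hilbert strings with*

$$
\log D\le C\log^2N\,\log^2(N/\varepsilon),\tag{6}
$$

*and by an SBS on three Hilbert strings with*

$$
\log D\le C\log N\,\log^2(N/\varepsilon).\tag{7}
$$

*The same bounds hold if $\psi$ is multiplied by any Entangled Plaquette State (EPS), that is, any product of functions of plaquettes, with plaquette diameter $O(\log N)$.*

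The proof has two steps. We first factor the state into many diagonal strings, each confined to a box, and then merge them. For $1\le k\le n$, a *$k$-box* is a cube of $2^k$ sites per side that lies in the lattice and has its lowest corner in $2^{k-1}\mathbb Z^d$. Every set of $\ell^\infty$ diameter at most $2^{k-1}$ lies in a $k$-box.

### B. The Laughlin state is a product of diagonal strings on boxes

We show that, with uniform accuracy $\varepsilon$,

$$
\psi\approx\prod_{\text{boxes }Q}f_Q,\qquad \log\chi\le C\log^2(N/\varepsilon),\tag{8}
$$

where $f_Q$ depends only on the spins in $Q$ and has diagonal rank at most $\chi$.

As in Ref. [13], call two dyadic squares of side $2^k$ neighbors if they coincide or touch. Call them *admissible* if they are not neighbors but their parents are. Each pair of sites at $\ell^\infty$ distance at least two belongs to exactly one admissible pair. An admissible pair lies in a $(k+2)$-box, to which we assign it. Each box receives $O(1)$ pairs.

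Let $z$ and $w$ lie in admissible squares with centers $o$ and $o'$. The variables $u=2(z-o)/(o-o')$ and $v=2(w-o')/(o-o')$ have modulus at most $2^{-1/2}$, and $z-w=(o-o')[1+(u-v)/2]$. One branch of the logarithm is therefore

$$
\log(z-w)=\log(o-o')+\sum_{a+b\ge1}\gamma_{ab}\,u^av^b,\qquad|\gamma_{ab}|\le1.\tag{9}
$$

It differs from the logarithm of $\pm(z-w)$ used in Eq. (4) by $i\pi m$, for an integer $m$ depending on $z,w$. This costs only single-site factors, because

$$
e^{i\pi m s_zs_w/2}=(i\,s_zs_w)^m.\tag{10}
$$

The winding of the chiral phase thus does not obstruct the decomposition.

We keep the terms with $a,b\le p$, and round each $u^a$ and $v^b$ to the nearest element $[u^a]$, $[v^b]$ of $2^{-p}\mathbb Z[i]$. Every coupling changes by at most $C2^{-p/2}$. For a suitable $p=O(\log(N/\varepsilon))$, the whole exponent changes by at most $\varepsilon/2$ on every configuration, which gives Eq. (5).

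The factor of an admissible pair now depends only on the real and imaginary parts of

$$
2^p\sum_zs_z[u^a],\qquad 2^p\sum_ws_w[v^b],\qquad 0\le a,b\le p.
$$

These are $4(p+1)$ integer linear forms bounded by $2^pN$. By Eq. (3), the logarithm of the diagonal rank is $O(\log^2(N/\varepsilon))$.

The remaining factors are kept exactly. Single-site factors and pairs at distance one are placed in $1$-boxes. The constraint $\delta_{\mathbf s}$ has diagonal rank at most $2N+1$ and is placed in the $n$-box. Plaquettes are placed in boxes of side $O(\log N)$, on which every function has diagonal rank $2^{O(\log^2N)}$. This proves Eq. (8).

### C. Diagonal strings can be merged into Hilbert strings

**Lemma 1.** *Let $2\le d\le M\le3$, and let each $f_Q$ have diagonal rank at most $\chi$. Then $\prod_Qf_Q$ is exactly an SBS on $M$ Hilbert strings. One can take $D\le\chi^{Cn^2}$ if $M=d$, and $D\le\chi^{Cn}$ if $M=d+1$.*

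*Proof.* In any order of the sites, $f_Q$ is an open-boundary MPS. Its bond dimension is at most $\chi$ on bonds with sites of $Q$ on both sides, where we call $Q$ *open*, and it is one elsewhere. Multiplying MPS in the same order multiplies their bond dimensions, and padding with zeros gives the form (1). It therefore suffices to assign the boxes to strings so that few are open at any bond.

The *level-$j$ walls* of string $t$ are the hyperplanes $x_a\in2^j\mathbb Z-tL/3$, for $a=1,\dots,d$. They cut the lattice into *level-$j$ cells*, each of which the string visits consecutively. The lattice is a single cell at level $n+1$. Since $3$ does not divide a power of two, for $j\le n$,

$$
\text{parallel level-}j\text{ walls of different strings are at least }2^j/3\text{ apart.}\tag{11}
$$

Let $h_t(Q)$ be the lowest level at which $Q$ lies in one cell of string $t$. We assign $Q$ to a string that minimizes $h_t(Q)$, and call the minimum $h$. For a $k$-box, $k\le h\le n+1$.

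The box can be open only at bonds interior to its level-$h$ cell, and each bond is interior to at most one cell per level. So we count the $k$-boxes with minimum $h$ inside a given level-$h$ cell.

If $h\le k+2$, the cell contains only $O(1)$ $k$-boxes.

If $h\ge k+3$, then $Q$ is cut by a level-$(h-1)$ wall of every string. These $M$ walls are pairwise non-parallel, by Eq. (11) and $2^{h-1}/3>2^k$. For $M=d+1$ this is impossible. For $M=d$ the walls meet in a point of the convex hull of $Q$. A level-$h$ cell contains $O(1)$ such intersection points, and each lies in $O(1)$ $k$-boxes.

Each pair $(k,h)$ thus contributes $O(1)$ open boxes at any bond. There are $O(n^2)$ such pairs for $M=d$ and $O(n)$ for $M=d+1$. ∎

Equation (8) and Lemma 1 prove Theorem 1. Although each $f_Q$ is diagonal, the merged strings are not: a string releases the virtual space of a box once it has finished that box, and then reuses it. The saving over an RBM comes from this reuse.

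## IV. Lower bounds

### A. One string is not enough

An area law for the entanglement suggests that one MPS must fail. A proof has to cover all orders of the sites, and it should not assume screening in the Coulomb gas $|\psi|^2$.

**Theorem 2.** *For every $\theta>0$ there is $c>0$ such that, for large $N$, every MPS with overlap at least $\theta$ with the Laughlin state has $D\ge e^{c\sqrt N}$, for any order of the sites.*

The proof is in Appendix A. The singlet property implies that typical configurations contain, on both sides of a cut, many small groups of spins with no charge, dipole or quadrupole moment. The energy needed to flip such a group is bounded, whatever the other spins do. The groups then form of order $L$ entangled pairs across the cut.

### B. Three strings are optimal

**Theorem 3.** *For every $M$ there is $c_M>0$ such that, for large $N$, every SBS with $M$ strings that approximates the Laughlin state with uniform accuracy $1/2$ has*

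$$
\log D\ge c_M\log^3N.\tag{12}
$$

The orders and the matrices are arbitrary here. The proof, in Appendix B, finds the same three logarithms as the construction: $\log N$ length scales, $\log N$ degrees of freedom per scale, and $\log N$ bits for each of them. Table I collects the bounds.

| Strings | Lower bound on $\log D$ | Upper bound on $\log D$ |
|---|---|---|
| $1$ | $c\sqrt N$, already at fixed overlap | |
| $2$ | $c\log^3N$ | $C\log^4N$ |
| any fixed $M\ge3$ | $c_M\log^3N$ | $C\log^3N$ |

*Table I. Cost of the Laughlin state at fixed uniform accuracy.*

### C. Three dimensions require three strings

On an $L\times L\times L$ lattice, Lemma 1 writes every EPS with plaquettes of bounded diameter exactly on three strings. Only $O(1)$ box sizes occur, so the count in its proof gives polynomial $D$.

Three strings also handle the Coulomb Jastrow factor $\exp(g\sum s_xs_y/|x-y|)$ for fixed $g\in\mathbb C$. For admissible cubes the Legendre expansion of $1/|x-y|$ converges with ratio at most $\sqrt3/2$. Its truncation at degree $p=O(\log(N/\varepsilon))$ involves $O(p^3)$ integer moments bounded by $NL^p$, where now $N=L^3$. Equation (3) and Lemma 1 then give quasi-polynomial $D$.

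Two strings fail already for the graph state

$$
\psi_G(\mathbf s)=\prod_{\{x,y\}:\,\|x-y\|_\infty=1}(-1)^{(1+s_x)(1+s_y)/4},\tag{13}
$$

which is a short-range RBM by the two-spin construction of Ref. [3].

**Theorem 4.** *For large $L$, every SBS with two strings has overlap at most $D^2e^{-cL}$ with $\psi_G$.*

*Proof.* Let $\pi_0(x),\pi_1(x)$ be the positions of site $x$ on the two strings. Multilinear interpolation in each unit cube extends them to a continuous map $\pi:[0,L-1]^3\to\mathbb R^2$.

Cover the image with small closed bricks, no four of which share a point. Since $\pi$ is piecewise polynomial, the preimages of the bricks have finitely many connected components. Lebesgue's covering theorem [20] states that if finitely many closed sets cover a three-dimensional cube and no four share a point, then one of them meets two opposite faces. Hence some connected set joins two opposite faces, and on it $|\pi_t-a_t|<1/2$ for fixed numbers $a_0,a_1$.

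In every fourth layer between these faces, choose a unit cube that meets this set. For each $t$, at most one site satisfies $|\pi_t-a_t|<1/2$, and we discard the at most two cubes containing these sites. Every remaining cube has corners on both sides of $a_0$ and on both sides of $a_1$.

Such a cube has two corners that are on opposite sides for both strings. Indeed, take two corners on opposite sides of $a_0$. If they are on the same side of $a_1$, take a third corner on the other side of $a_1$. It is on the opposite side of $a_0$ from one of the first two.

There are two types of such pairs, according to whether the strings order the two corners in the same way. Keeping the more frequent type, we get $K\ge cL$ mutually non-adjacent pairs whose endpoints form separated sets $U,V$. For each configuration of the other spins, $\psi_G$ consists of $K$ maximally entangled pairs, while $\phi$ has rank at most $D^4$ by Eq. (2). Their overlap is at most $D^22^{-K/2}$. The Cauchy–Schwarz inequality extends this bound to the full states. ∎

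## V. Conclusion

The chiral Laughlin state is, up to small relative error in every amplitude, the product of two Matrix Product States of quasi-polynomial bond dimension. The second string reduces the number of virtual qubits from a power of $N$ to a power of $\log N$. With three strings the cost is optimal among all SBS with a fixed number of strings. The same strings also accommodate the products of Laughlin states and EPS that were used variationally in Ref. [3].

Our bounds are asymptotic and their constants are large, so the usefulness of two Hilbert strings at small bond dimension remains a numerical question. For exactly two strings we have not closed the gap between $\log^3N$ and $\log^4N$. Theorem 3 also relies on uniform accuracy, and we do not know whether a fixed number of strings can reach high overlap with polynomial bond dimension. Finally, the construction uses the pairwise form of Eq. (4), and it would be interesting to know whether it has a counterpart for non-Abelian states.

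## Appendix A: One string needs exponential bond dimension

Probabilities refer to the normalized distribution $|\psi(\mathbf s)|^2$. The reduced state of any $q$ spins of a singlet is SU(2) invariant, so the $q+1$ states of their symmetric multiplet are equally likely. Hence

$$
\Pr[\,q\text{ given spins are all equal}\,]\le\frac2{q+1}.\tag{A1}
$$

### 1. Patterns with vanishing moments

A *pattern* is a nonzero function $\xi$ from one row of the lattice to $\{0,\pm1\}$. Its moments are $\mu_m(\xi)=\sum_x\xi(x)x^m$, where $x$ is the horizontal coordinate. It has *order* $m$ if $\mu_0=\dots=\mu_{m-1}=0$. A configuration *contains* $\xi$ if it agrees with $\xi$ on the support of $\xi$.

**Lemma 2.** *For all $m\ge0$ and $\beta,\delta\in(0,1)$ there is a length $\ell=\ell(m,\beta,\delta)$ with the following property. Let $U$ contain at least $\beta\ell$ sites of a row segment of length $\ell$. With probability at least $1-\delta$, the configuration contains two patterns of order $m$ supported on these sites, one with $\mu_m>0$ and one with $\mu_m<0$.*

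*Proof.* For $m=0$ we need one up spin and one down spin, and Eq. (A1) applies.

To pass from $m$ to $m+1$, put $\ell'=\ell(m,\beta/2,\delta/2)$ and $\ell=R\ell'$, and divide the segment into $R$ pieces. At least $\beta R/2$ pieces have $U$-density at least $\beta/2$. By Markov's inequality, with probability at least $1-\delta$ at least half of these contain both patterns. Among them, at least $r=\beta R/(4\cdot9^{\ell'})$ contain the same two patterns $\xi^\pm$, measured from the left end of the piece.

Let $a=\mu_m(\xi^+)$ and $b=-\mu_m(\xi^-)$, which are positive integers bounded independently of $R$. Add $b$ translates of $\xi^+$, by shifts $t_i$, and $a$ translates of $\xi^-$, by shifts $t'_j$, all from distinct pieces. The sum has order $m+1$, and its next moment is

$$
b\,\mu_{m+1}(\xi^+)+a\,\mu_{m+1}(\xi^-)+(m+1)\Big(a\sum_it_i-b\sum_jt'_j\Big).
$$

Take $\xi^+$ from the last $b$ pieces and $\xi^-$ from the first $a$. The bracket is then at least $ab(r-a-b)\ell'$, so the moment is positive for large $R$. The reverse choice makes it negative. ∎

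### 2. Coupled patterns across a cut

Fix a small $\delta$, and let $\ell=\ell(3,1/4,\delta)$ and $\rho=R\ell$, with $R$ chosen below. Place a $G\times G$ array of $\rho\times\rho$ blocks in the lattice, with $G=\lfloor L/\rho\rfloor$.

Cut the string into an initial part $U$ and a final part $V$, so that exactly $\lfloor G^2/2\rfloor$ blocks have at least half of their sites in $U$. This is possible because that number changes by at most one when the cut advances. Call these blocks $U$-blocks and the others $V$-blocks.

A *window* is a pair of adjacent blocks of different types. There are at least $G/2$ windows. Otherwise more than half of the rows and more than half of the columns of the array would be of one and the same type, and they would cover more than three quarters of it. For a constant $\rho'$ chosen below, we keep $K\ge cL$ windows at mutual distance at least $\rho'$.

A *candidate* in a window is a pair of patterns of order three in it, $\xi$ supported in $U$ and $\eta$ supported in $V$, such that

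$$
J(\xi,\eta)=\sum_{z,w}\xi(z)\eta(w)\log|z-w|\ne0.\tag{A2}
$$

We claim that, in each window, the configuration contains a candidate with probability at least $1-3\delta$.

The $U$-block has a row segment of length $\ell$ with $U$-density at least $1/2$. The $V$-block has a row with at least $R/4$ disjoint segments of length $\ell$ and $V$-density at least $1/4$. By Lemma 2 and Markov's inequality, with probability at least $1-3\delta$ the first segment contains a pattern $\xi$ of order three, and the others contain at least $R/(8\cdot3^\ell)$ translates of a single pattern $\eta$ of order three.

As a function of the horizontal shift $t$ of $\eta$,

$$
e^{2J}=\prod_\zeta\big[(t-\zeta)(t-\bar\zeta)\big]^{m_\zeta},\qquad m_\zeta=\sum_{z-w=\zeta}\xi(z)\eta(w).
$$

The $m_\zeta$ are the coefficients of a product of two nonzero Laurent polynomials, so they do not all vanish. All $\zeta$ have the same imaginary part, so different factors cannot cancel. Thus $e^{2J}$ is a non-constant rational function of degree at most $2\ell^2$, and $J=0$ for at most $2\ell^2$ shifts. Taking $R>16\ell^23^\ell$ proves the claim.

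By Markov's inequality, with probability at least $1-6\delta$ the configuration contains a candidate in at least $K/2$ windows. Each window has at most $3^{4\rho^2}$ candidates. Choose one of them, $(\xi_k,\eta_k)$, uniformly and independently in each window $k$. Call the window *active* if the configuration contains one of $\pm\xi_k$ and one of $\pm\eta_k$.

Put $\gamma=3^{-4\rho^2}/4$. For a configuration with candidates in at least $K/2$ windows, the random choice makes at least $\gamma K$ windows active with probability $1-o(1)$. For large $L$ we can therefore fix the choice so that

$$
\Pr[\text{at least }\gamma K\text{ windows are active}]\ge1-7\delta.\tag{A3}
$$

### 3. The overlap

Flipping the spins on the support of $\xi_k$ or $\eta_k$ in an active window preserves both the total spin and the set of active windows. These flips divide the configurations of zero total spin into classes. A class with $K'$ active windows is parametrized by signs $\sigma_k$ on the $U$ side and $\tau_k$ on the $V$ side. On this class,

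$$
\log|\psi|=\text{const}+\sum_k\Big(\tfrac12J_k\sigma_k\tau_k+h_k\sigma_k+h'_k\tau_k\Big)+E(\sigma,\tau),\tag{A4}
$$

where $E$ collects the couplings between different windows.

The logarithmic potential of a pattern of order three decays as the inverse cube of the distance, which is summable over the plane. Hence $|h_k|,|h'_k|\le C_\rho$ and $|E|\le C_\rho K'/\rho'$, for every class.

Without $E$, the matrix $|\psi(\sigma,\tau)|$ is a tensor product of $K'$ positive $2\times2$ matrices. They are invertible by Eq. (A2), and they range over a compact set because $J_k$ takes finitely many values. The ratio of the operator norm to the Frobenius norm of each is therefore at most $e^{-\kappa}$, for some $\kappa>0$ depending only on $\rho$.

Choose $\rho'\ge4C_\rho/\kappa$. The operator norm does not decrease when entries are replaced by upper bounds on their moduli, so on the class

$$
\|\psi\|_{\rm op}\le e^{2\max|E|-\kappa K'}\|\psi\|_F\le e^{-\kappa K'/2}\|\psi\|_F .
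$$

By Eq. (2), $\phi$ has rank at most $D^2$ on the class, and thus trace norm at most $D\|\phi\|_F$. We sum over the classes with $K'\ge\gamma K$ using Cauchy–Schwarz, and bound the others with Eq. (A3). For normalized states this gives

$$
|\langle\phi|\psi\rangle|\le\sqrt{7\delta}+D\,e^{-\kappa\gamma K/2}.
$$

Taking $\sqrt{7\delta}=\theta/2$ proves Theorem 2. ∎

## Appendix B: A fixed number of strings needs $\log^3N$ qubits

We vary only spins in one row, which we identify with $\{0,\dots,L-1\}$. We set $\delta=1/50$, allow constants to depend on $M$, and take $L$ large.

### 1. Separated sets on many scales

We first note the following fact. Given $M+1$ orders on a large finite set $S$, there are disjoint subsets $U,S',V$, each of size at least $|S|/C_0$, such that $S'$ lies entirely between $U$ and $V$ in every order.

To see this, split $S$ into a constant number of nearly equal parts. For each pair of parts and each order in turn, keep the lower half of the part with the smaller median and the upper half of the other. The parts are now ordered as blocks in every order. By the Erdős–Szekeres theorem [21], any sequence of $q^2+1$ distinct numbers has a monotone subsequence of length $q+1$. If there are enough parts, $M$ applications give three that are monotone in all orders.

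We apply this to the $M$ strings together with the left-to-right order. We construct nested sets $S_k$ inside nested intervals $I_k$ such that, for all intervals $I$,

$$
|S_k\cap I|\le|S_k|\,\big(|I|/|I_k|\big)^{1/2}.\tag{B1}
$$

Start with $S_0=I_0$ equal to the row. Given $S_k$, obtain $U_k,S',V_k$ as above, with $U_k$ on the left. Put $\Lambda=48C_0^2$. Among the intervals $I\subset I_k$ of length at most $|I_k|/\Lambda$, let $I_{k+1}$ maximize $|S'\cap I|/|I|^{1/2}$, and set $S_{k+1}=S'\cap I_{k+1}$. Maximality gives Eq. (B1).

At most $2\Lambda$ such intervals are needed to cover $I_k$. The ratio $|S_k|/|I_k|^{1/2}$, which starts at $L^{1/2}$, therefore drops by at most a factor $2\Lambda C_0$ per step. It stays at least $L^{1/2-\delta}$ up to step $K=\lfloor\delta\log L/\log(2\Lambda C_0)\rfloor$. Consequently

$$
|I_k|\ge|S_k|\ge L^{1-2\delta}\qquad(k\le K).\tag{B2}
$$

For $k<K$ we trim $U_k$ and $V_k$ twice.

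First we delete the points within distance $|I_{k+1}|$ of $I_{k+1}$. By Eq. (B1) there are at most $|S_k|/4C_0$ of them.

Next we divide the row into bins of length $\omega=\lceil\sqrt L\rceil$ and put $\nu=2\lceil L^{1/2-3\delta}\rceil$. We delete the points of $U_k$ in every bin that holds fewer than $\nu$ of them, and likewise for $V_k$. This removes $O(L^{1-3\delta})$ points, so each set keeps at least $|S_k|/2C_0$.

Any site of $S_K$ lies between $U_k$ and $V_k$ in every order, for all $k<K$. For each $k$, record which of the two sets comes first on each string. We keep a set $\mathcal K$ of at least $K/2^M$ indices with the same record. The unions $U$ and $V$ of the $U_k$ and $V_k$ over $\mathcal K$ are then separated. Moreover $w-z\ge L^{1-2\delta}$ for all $z\in U$ and $w\in V$.

### 2. A Cauchy matrix with many large singular values

Let $p=O(\log L)$ be an integer, fixed below. For each $k\in\mathcal K$, choose $p$ points of $U_k$ that are equally spaced in rank, and likewise for $V_k$. By Eq. (B1), the $a$-th and $b$-th of these points are at distance at least

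$$
c\,|I_k|\,\big(|a-b|/p\big)^2.\tag{B3}
$$

Call all the chosen points $z_1,\dots,z_P\in U$ and $w_1,\dots,w_P\in V$, where $P=p|\mathcal K|$. Define $\Gamma_{ij}=L/(w_j-z_i)$. Cauchy's determinant formula reads

$$
\log|\det\Gamma|=P\log L+\sum_{i<j}\log|z_i-z_j|+\sum_{i<j}\log|w_i-w_j|-\sum_{i,j}\log|w_j-z_i|.
$$

Pairs of points from the same scale $k$ contribute at least $-p\log|I_k|-Cp^2$. This follows from Eq. (B3), from $|w_j-z_i|\le|I_k|$, and from $\sum_{a<b}\log[p/(b-a)]\le p^2$.

For scales $k<k'$, match the $z$'s of scale $k'$ with its $w$'s. Each of the $2p$ points $x$ of scale $k$ and each of the $p$ matched pairs contribute, in modulus,

$$
\big|\log|x-z|-\log|x-w|\big|\le|I_{k'}|/|I_{k+1}|\le\Lambda^{k+1-k'}.
$$

The total over all $k'>k$ is at most $4p^2$.

Altogether $\log|\det\Gamma|\ge-C_1pP$, with $C_1$ independent of $p$. We choose $p=\lfloor\delta\log L/C_1\rfloor$, so that

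$$
|\det\Gamma|\ge L^{-\delta P},\qquad P=\Theta(\log^2L).
$$

The entries of $\Gamma$ are at most $L^{2\delta}$, so its singular values are at most $L^{3\delta}$. At least $P/2$ of them must then be at least $L^{-5\delta}$. Restricting $\Gamma$ to vectors of zero sum loses at most one of these. With $r=\lceil P/2\rceil-1$, there are thus real orthonormal vectors $e_m$, and real orthonormal vectors $f_m$ of zero sum, such that

$$
\Gamma f_m=\sigma_me_m,\qquad\sigma_m\ge L^{-5\delta},\qquad m=1,\dots,r.\tag{B4}
$$

### 3. A diagonally dominant matrix of amplitudes

Attach to each $z_i\in U_k$ a cluster of $\nu$ sites of $U_k$ in the same bin, and do the same for each $w_j$. The clusters are disjoint, by Eq. (B3) and because the sets $U_k,V_k$ are disjoint. Fix all other spins so that their sum is zero.

On the cluster of $z_i$ we use configurations of zero charge, with dipole moment $X_i=\sum_z s_z(z-z_i)$. The extreme values of $X_i$ have opposite signs and modulus at least $\nu^2/4$, and exchanging two spins changes $X_i$ by at most $2\omega$. Every number in $[-\nu^2/4,\nu^2/4]$ can therefore be realized to within $\omega$.

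On the cluster of $w_j$ we use the charge $Y_j=\sum_w s_w$, which can be any even integer in $[-\nu,\nu]$. Every real vector of zero sum with entries in this range can be realized to within $2$ in each entry, keeping $\sum_jY_j=0$. All resulting configurations have $\delta_{\mathbf s}=1$.

For $z$ and $w$ in the clusters of $z_i$ and $w_j$,

$$
\log(w-z)=\log(w-z_i)-\frac{z-z_i}{w_j-z_i}+O(\omega^2L^{-2+4\delta}).
$$

The first term drops out when summed over a cluster of zero charge. The errors add up to $O(P^2L^{-2\delta})$. Hence

$$
\log|\psi|=\alpha(\mathbf s_U)+\beta(\mathbf s_V)-\frac{X^{T}\Gamma Y}{2L}+o(1)\tag{B5}
$$

for some functions $\alpha$ and $\beta$.

Let $R=\lfloor L^\delta\rfloor$. For $\kappa,\lambda\in\{1,\dots,R\}^r$ consider the targets

$$
X(\kappa)=-L^{1-13\delta}\sum_m\frac{\kappa_m}{\sigma_m}e_m,\qquad Y(\lambda)=L^{1/2-5\delta}\sum_m\lambda_mf_m.
$$

Their entries are at most $\sqrt P\,L^{1-7\delta}$ and $\sqrt P\,L^{1/2-4\delta}$ in modulus, which is within the allowed ranges. Fix one realizing configuration for each target. The rounding changes the bilinear term in Eq. (B5) by $O(P^2L^{-\delta})$.

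By Eq. (B4), this term equals $2T\,\kappa\cdot\lambda+o(1)$, where $T=L^{1/2-18\delta}/4=L^{0.14}/4$. After rescaling rows and columns by positive numbers, we get

$$
|\psi(\kappa,\lambda)|=\exp\big[-T|\kappa-\lambda|^2+o(1)\big].
$$

If $\phi$ has uniform accuracy $1/2$, the equally rescaled matrix $\phi(\kappa,\lambda)$ has diagonal entries of modulus at least $1/4$ and off-diagonal entries of modulus at most $2e^{-T}$. Its dimension is $R^r=\exp[\Theta(\log^3L)]$, which is $o(e^{T})$. The matrix is therefore strictly diagonally dominant, and has full rank. Equation (2) gives $D^{2M}\ge R^r$, which proves Theorem 3. ∎
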